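# How competitive is maximum likelihood? Tight bounds for fixed design regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Das, Sen and Suresh (2021) showed that Maximum Likelihood Estimation (MLE) matches any competing estimator, provided the competitor is evaluated at a higher confidence level. For regression with $n$ samples and $d$ features, they need failure probability $e^{-t}$ with $t$ of order $d(\log n+\log\kappa+\log(1/\delta))$ plus scale-dependent terms. Here $\kappa$ is the condition number of the negative log-likelihood and $\delta$ is the failure probability of the MLE. We show that $t=O(d\log(e\kappa)+\log(1/\delta))$ suffices. Our main result is that $t=O(d\log(en/d)+\log(1/\delta))$ suffices whenever each log-density is concave in its linear predictor. It requires no smoothness, strong convexity, boundedness or condition on the design, and it holds even when the likelihood ratio statistic admits no bound in terms of $n$ and $d$. Both bounds are optimal up to absolute constants for $d\ge3$. As applications, we obtain sharper guarantees for Poisson regression and an $\tilde O(d^2/n^2)$ excess risk bound for Pareto regression.

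## 1 Introduction

A model fitted by maximum likelihood can be reused for many tasks: to estimate a property of the data distribution, one evaluates that property at the fitted distribution. It is natural to ask how much this loses against an estimator designed for the property.

Awasthi et al. (2021) answer this with a competitiveness theorem. Suppose some estimator has accuracy $\epsilon$ with failure probability $\delta$ throughout a family. Their Theorem 1 gives the MLE accuracy $3\epsilon$ with failure probability $(T+3)\delta$ plus approximation terms, where $T$ is the size of a suitable cover of the family.

Their Theorem 2 makes this explicit for fixed design regression. It assumes that the parameter lies in a ball of radius $w$, that the KL divergence is $L$-Lipschitz, and that the negative log-likelihood is strongly convex and smooth with condition number $\kappa$. If a competitor has excess risk at most $(c_1+c_2t)^\eta/n$ with probability $1-e^{-t}$, then with probability $1-\delta$ the MLE satisfies the same bound, up to a constant, at

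$$t\asymp d\Big(\log n+\log\kappa+\log\big(wL\lambda_{\max}(\Sigma)\big)+\log\frac1\delta\Big), \tag{1}$$

where $\Sigma$ is the design covariance. This paper determines which parts of (1) are necessary. We make four *main contributions*.

**Competitiveness without a global cover:** For likelihoods with condition number $\kappa$, the MLE has accuracy $2\epsilon$ with failure probability $(9\sqrt\kappa)^d\delta$, for every property (Theorem 1). This removes $n$, $w$, $L$ and $\Sigma$ from (1), and replaces $d\log(1/\delta)$ by $\log(1/\delta)$.

**Competitiveness without regularity:** Our main result, Theorem 2, dispenses with $\kappa$. If each log-density is concave in its linear predictor, the MLE over any convex parameter set has accuracy $2\epsilon$ with failure probability $(80n/d)^{3d}\delta^{1/8}$.

**A matching lower bound:** When both results apply, they replace (1) by

$$t\asymp d\log\big(e\min\{\kappa,n/d\}\big)+\log\frac1\delta. \tag{2}$$

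Theorem 4 shows that (2) is optimal for all $n\ge d\ge3$ and $\kappa\ge1$. It gives a well-specified model in which least squares beats the MLE by the logarithmic factor in (2).

**Example applications:** Section 4 treats Poisson and Pareto regression under only a fourth moment condition on the design.

## 2 Prior Work on MLE

Acharya et al. (2017) proved competitiveness of the MLE on a finite sample space, with the failure probability multiplied by the size of that space. Han and Shiragur (2021) sharpened this for profile maximum likelihood. We use their observation that an accurate estimator yields a test between distributions whose properties are far apart. The closest result for unbounded sample spaces is that of Awasthi et al. (2021).

General finite sample bounds for the MLE rest on bracketing entropy (Wong and Shen, 1995; van de Geer, 2000), exponential moment conditions (Golubev and Spokoiny, 2009; Spokoiny, 2012), or self-concordance (Ostrovskii and Bach, 2021). Like Golubev and Spokoiny, we measure error through an exponential moment of a Rényi-type rate function. Our Theorem 1 is a localized covering argument in the tradition of Le Cam (1973). More precise results are known for particular models under Gaussian or similarly regular designs (Chardon et al., 2024; Lerasle and Roche, 2026).

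Two works obtain the order $d\log(en/d)+\log(1/\delta)$ for arbitrary designs. Baraud and Chen (2020) prove it for the Hellinger loss of $\rho$-estimators in exponential family regression. These estimators (Baraud et al., 2017) replace the log-likelihood ratio by a bounded function of it. We borrow this idea for the analysis, but our estimator is the unmodified MLE. Chardon et al. (2026) prove that this order is the worst-case quantile of the log-likelihood ratio statistic in logistic regression. We share two devices with them: counting cells of a hyperplane arrangement, and placing rare labels on covariates in convex position.

Theorem 2 cannot be obtained by bounding the likelihood ratio statistic. Under our assumption that statistic can be arbitrarily large when $n=d=2$, and parameters more likely than the truth can be arbitrarily far from it (Appendix E). The new ingredient is an exponential moment bound for the dual variables of the likelihood maximization problem.

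## 3 Competitiveness of MLE

**Notation:** We observe $z$ with density $f_{\theta^*}$ from a family $\{f_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^d$. We write $\mathcal L(\theta)=-\log f_\theta(z)$ and $[n]=\{1,\dots,n\}$. The Bhattacharyya distance is

$$\mathcal B(\theta,\theta')=-\log\int\sqrt{f_\theta f_{\theta'}}.$$

Sample spaces are standard Borel, $\Theta$ is Borel, and densities are jointly Borel. The MLE $\hat\theta$ is any Borel choice of a minimizer of $\mathcal L$ over $\Theta$. It may be defined only on a Borel set $\Omega$ of samples. In that case our bounds control the probability that it is defined and inaccurate.

A property is any map $\pi$ from $\Theta$ to a normed space. An estimator $\hat\pi$ is *$(\epsilon,\delta)$-accurate* if $\Pr_\theta(\|\hat\pi(z)-\pi(\theta)\|>\epsilon)\le\delta$ for every $\theta\in\Theta$.

**General Competitiveness:** Our first result needs no independence or regression structure.

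**Assumption 1.** There are constants $0<\alpha\le\beta$, with $\kappa=\beta/\alpha$, such that with probability at least $1-\delta_0$,

$$\frac\alpha2\|\theta-\hat\theta\|_2^2\le\mathcal L(\theta)-\mathcal L(\hat\theta)\le\frac\beta2\|\theta-\hat\theta\|_2^2\qquad\text{for all }\theta\in\Theta.$$

This holds if $\mathcal L$ is $\alpha$-strongly convex and $\beta$-smooth and $\hat\theta$ is a stationary point. It is also the form in which Awasthi et al. (2021, Appendix C) use their convexity and smoothness hypotheses.

**Theorem 1.** *Under Assumption 1, if $\pi$ has an $(\epsilon,\delta)$-accurate estimator, then*

$$\Pr\big(\|\pi(\hat\theta)-\pi(\theta^*)\|>2\epsilon\big)\le(9\sqrt\kappa)^d\delta+\delta_0.$$

The proof is in Appendix A.

**Competitiveness in Fixed Design Regression:** Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, where $n\ge d$. The sample $z=(y_1,\dots,y_n)$ now has independent coordinates.

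**Assumption 2.** The set $\Theta$ is convex, and $y_i$ has density $p_i(\cdot\mid\langle\theta,x_i\rangle)$. For each $i$ and $y$, the map $u\mapsto\log p_i(y\mid u)\in[-\infty,\infty)$ is concave on the interval $\{\langle\theta,x_i\rangle:\theta\in\Theta\}$.

This covers generalized linear models with canonical link, probit regression, and linear regression with any log-concave noise density, including Laplace and uniform noise. It also covers both examples of Section 4. The support of $y_i$ may depend on $\theta$. We can now state the main theorem.

**Theorem 2.** *Under Assumption 2, for every design and every $\theta^*\in\Theta$,*

$$\mathbb E\Big[e^{\mathcal B(\hat\theta,\theta^*)/4}\,\mathbf 1_\Omega\Big]\le e^{25d/2}\Big(\frac nd\Big)^{3d}. \tag{3}$$

*In particular, with probability at least $1-\delta$,*

$$\mathcal B(\hat\theta,\theta^*)\le\Delta:=12d\log\frac nd+50d+4\log\frac1\delta. \tag{4}$$

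*Moreover, if $\pi$ has an $(\epsilon,\delta)$-accurate estimator, then*

$$\Pr\big(\|\pi(\hat\theta)-\pi(\theta^*)\|>2\epsilon\big)\le\Big(\frac{80n}{d}\Big)^{3d}\delta^{1/8}. \tag{5}$$

The proof, in Appendix B, has two steps. First, the optimality conditions assign each observation a number $W_i$ that measures how strongly it pulls the MLE away from $\theta^*$. We show that the values above $O(\log(en/d))$ have a small sum, however large the individual likelihood ratios are. This lets us clip the likelihood ratios. Second, we control the clipped likelihood by a counting argument.

To compare with (1), let $\Sigma=X^\top X/n$ and

$$\mathcal E(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*).$$

This is the excess square loss risk when $\mathbb E[y_i]=\langle\theta^*,x_i\rangle$.

**Theorem 3.** *Suppose that for each $t>0$ some estimator satisfies $\mathcal E(\theta_{\rm est})\le\psi(t)$ with probability at least $1-e^{-t}$, for every $\theta^*\in\Theta$. Then $\mathcal E(\hat\theta)\le4\psi(t)$*

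1. *with probability at least $1-\delta-\delta_0$ under Assumption 1, for $t=d\log(9\sqrt\kappa)+\log(1/\delta)$;*
2. *with probability at least $1-\delta$ under Assumption 2, for $t=24d\log(80n/d)+8\log(1/\delta)$.*

The setting of (1) is $\psi(t)=(c_1+c_2t)^\eta/n$. Gaussian regression shows that a term of order $\log(1/\delta)$ is needed. The next theorem shows that the other term is needed too.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $n\ge d\ge3$ and $\kappa\ge1$, some regression model with $\Theta=\mathbb R^d$ and $\mathbb E_\theta[y_i]=\langle\theta,x_i\rangle$ has the following properties.*

1. *Assumptions 1 and 2 hold, with condition number $\kappa$ and $\delta_0=0$.*
2. *For all $\theta^*$ and $t>0$, least squares has excess risk at most $4(d+t)/n$ with probability at least $1-e^{-t}$.*
3. *At $\theta^*=0$, with probability at least $1/32$,*

$$\mathcal E(\hat\theta)\ge c\,\frac{d\log(e\min\{\kappa,n/d\})}{n}.$$

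The construction is in Appendix C.

## 4 Applications of the Main Theorem

We return to the two examples of Awasthi et al. (2021). In both, $y_i$ has mean $\mu_i=\langle\theta^*,x_i\rangle$, and we write $\bar\mu=\frac1n\sum_i\mu_i$. To convert (4) into a square loss bound, we use the hypercontractivity condition from their Poisson analysis:

$$\frac1n\sum_i\langle v,x_i\rangle^4\le H\Big(\frac1n\sum_i\langle v,x_i\rangle^2\Big)^2\qquad\text{for all }v\in\mathbb R^d. \tag{6}$$

Both corollaries are proved in Appendix D.

### 4.1 Poisson Regression

Let $y_i$ be Poisson with mean $\langle\theta,x_i\rangle$, and let $\Theta$ be any convex set on which these means are nonnegative. The log-density $y\log u-u-\log y!$ is concave in $u$.

**Corollary 1.** *Under (6), with probability at least $1-\delta$,*

$$\mathcal E(\hat\theta)\le8H\Big(\frac{2\bar\mu\Delta}{n}+\frac{\Delta^2}{n^2}\Big).$$

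Corollary 1 of Awasthi et al. additionally requires bounded parameters, means bounded away from zero, and eigenvalue conditions. Its leading coefficient is $\|\theta^*\|_2^2\lambda_{\max}(\Sigma)$. Our coefficient $\bar\mu$ is at most the square root of that quantity.

### 4.2 Pareto Regression

Fix $b>1$ and let

$$p(y\mid u)=b\,m^by^{-b-1}\mathbf 1\{y\ge m\},\qquad m=\frac{b-1}{b}u.$$

Let $\Theta$ be any convex set on which all the $\langle\theta,x_i\rangle$ are positive. As a function of $u$, the log-density equals $b\log u$ plus a constant up to a threshold, and is $-\infty$ beyond it. It is therefore concave.

**Corollary 2.** *Under (6), if $bn\ge4H^{3/2}\Delta$, then with probability at least $1-\delta$,*

$$\mathcal E(\hat\theta)\le\frac{16H^3\bar\mu^2\Delta^2}{b^2n^2}.$$

The $n$-dependent term in Corollary 2 of Awasthi et al. is $\tilde O(d^2/n)$, and is stated for $b>4$. We note that the Pareto model does not satisfy the hypotheses of their regression theorem: its likelihood is discontinuous, and its KL divergences can be infinite. Our bound is $\tilde O(d^2/n^2)$ and allows infinite variance. The faster rate comes from the moving endpoint of the support, as in the asymptotic theory of Smith (1994).

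**Discussion:** For a well-specified regression model that is concave in its linear predictor, the MLE competes with every estimator of every property at an overhead depending only on $n$, $d$ and $\delta$. Good conditioning reduces the overhead to (2), and no further reduction is possible in general. Appendix E discusses the limits of these results.

## Appendix A. Proof of General Competitiveness

Given an $(\epsilon,\delta)$-accurate estimator $\hat\pi$, define

$$G=\{z:\|\hat\pi(z)-\pi(\theta^*)\|\le\epsilon\},\qquad\Theta_{\rm far}=\{\theta\in\Theta:\|\pi(\theta)-\pi(\theta^*)\|>2\epsilon\}.$$

**Lemma 1.** *We have $\Pr_{\theta^*}(G^c)\le\delta$. Every $\theta\in\Theta_{\rm far}$ satisfies $\Pr_\theta(G)\le\delta$ and $e^{-\mathcal B(\theta,\theta^*)}\le2\sqrt\delta$.*

*Proof.* The first claim is accuracy at $\theta^*$. On $G$, the triangle inequality gives $\|\hat\pi-\pi(\theta)\|>\epsilon$, which proves the second. For the third, apply Cauchy–Schwarz to $\int\sqrt{f_\theta f_{\theta^*}}$ separately on $G$ and $G^c$. ∎

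*Proof of Theorem 1.* Partition $\mathbb R^d$ into the cubes $\theta^*+\beta^{-1/2}(j+[0,1)^d)$, $j\in\mathbb Z^d$. In each cube $Q$ that meets $\Theta_{\rm far}$, fix $\theta_Q\in Q\cap\Theta_{\rm far}$.

Suppose the inequalities of Assumption 1 hold and $\hat\theta\in Q\cap\Theta_{\rm far}$. Since $\|\theta_Q-\hat\theta\|_2^2\le d/\beta$,

$$f_{\theta^*}(z)\le e^{-\alpha\operatorname{dist}(\theta^*,Q)^2/2}f_{\hat\theta}(z)\le e^{d/2}e^{-\alpha\operatorname{dist}(\theta^*,Q)^2/2}f_{\theta_Q}(z).$$

Integrating over such $z\in G$, summing over $Q$ and using Lemma 1 gives

$$\Pr(\hat\theta\in\Theta_{\rm far})\le\delta_0+\delta+\delta e^{d/2}\Big(2\sum_{j\ge0}e^{-j^2/(2\kappa)}\Big)^d.$$

The expression in parentheses is at most $2+\sqrt{2\pi\kappa}$, and $\sqrt e\,(2+\sqrt{2\pi\kappa})\le8\sqrt\kappa$. Finally, $1+(8\sqrt\kappa)^d\le(9\sqrt\kappa)^d$. ∎

## Appendix B. Proof of the Fixed Design Results

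Write $\mu_i=\langle\theta^*,x_i\rangle$ and discard the null set on which some $p_i(y_i\mid\mu_i)$ vanishes. Define

$$\ell_i(u)=\log\frac{p_i(y_i\mid\mu_i+u)}{p_i(y_i\mid\mu_i)},$$

with value $-\infty$ when $\mu_i+u$ lies outside the interval in Assumption 2. The $\ell_i$ are independent random concave functions with

$$\ell_i(0)=0,\qquad\mathbb Ee^{\ell_i(u)}\le1.$$

The set $K=X(\Theta-\theta^*)$ is convex and contains $0$. On $\Omega$, the vector $\hat u=X(\hat\theta-\theta^*)$ maximizes $\sum_i\ell_i(u_i)$ over $K$. The maximum is nonnegative, so every $\ell_i(\hat u_i)$ is finite.

Throughout this appendix,

$$N=\frac nd,\qquad\Lambda=32+4\log N,\qquad A=e^{\Lambda/2}=e^{16}N^2.$$

We begin with the optimality conditions.

**Lemma 2.** *After removing a null set from $\Omega$, there are Borel functions $W_1,\dots,W_n$ on $\Omega$ with the following properties.*

*(a) We have $\sum_iW_i\ge0$, and $W_i=0$ whenever $\hat u_i=0$. Also, $\ell_i(s\hat u_i)\ge sW_i$ for all $s\in[0,1]$.*

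*(b) Suppose two samples $y,y'\in\Omega$ agree outside $J\subseteq[n]$, and use primes for quantities computed from $y'$. If $\hat u_i\ne0$ and $\hat u_i'\ne0$ for all $i\in J$, then the ratios $r_i=\hat u_i'/\hat u_i$ satisfy*

$$\sum_{i\in J}\Big(W_ir_i+\frac{W_i'}{r_i}\Big)\le\sum_{i\in J}(W_i+W_i').$$

*Proof.* Let $S=\{i:\hat u_i\ne0\}$. Put $F_1(u)=\sum_{i\in S}\ell_i(u_i)$. Put $F_2(u)=\sum_{i\notin S}\ell_i(u_i)$ on $K$, and $F_2=-\infty$ elsewhere. Both functions are proper and concave on $\mathbb R^n$, and $\hat u$ maximizes their sum.

The function $F_1$ is finite in a neighborhood of $\hat u/2$, and $F_2(\hat u/2)=0$. Hence the relative interiors of their domains meet. Under this condition, the superdifferential of a sum is the sum of the superdifferentials (Rockafellar, 1970, Theorem 23.8). So there is a supergradient $g$ of $F_1$ at $\hat u$ such that $-g$ is a supergradient of $F_2$ at $\hat u$. Explicitly, $g_i=0$ for $i\notin S$, and

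$$\ell_i(v)-\ell_i(\hat u_i)\le g_i(v-\hat u_i)\qquad(i\in S,\ v\in\mathbb R), \tag{7}$$

$$\sum_{i\notin S}\ell_i(u_i)+\sum_{i\in S}g_i(u_i-\hat u_i)\le0\qquad(u\in K). \tag{8}$$

We can choose $g$ measurably. The solution set is nonempty and closed. By compactness, it misses a given closed ball exactly when finitely many of its defining constraints have no common solution in that ball. This describes an analytic, hence universally measurable, set of samples. The Kuratowski–Ryll-Nardzewski selection theorem then gives a choice that is Borel outside a null set.

Set $W_i=g_i\hat u_i$. Taking $u=0$ in (8) gives $\sum_iW_i\ge0$. Taking $v=0$ in (7) gives $\ell_i(\hat u_i)\ge W_i$. Concavity and $\ell_i(0)=0$ complete (a).

For (b), note that $J\subseteq S$. Take $u=\hat u'$ in (8) and apply (7) to the indices in $S\setminus J$. This gives

$$\sum_{i\notin J}\big(\ell_i(\hat u_i')-\ell_i(\hat u_i)\big)+\sum_{i\in J}W_i(r_i-1)\le0.$$

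Add the same inequality with the two samples exchanged. For $i\notin J$, the function $\ell_i$ is the same for both samples and is finite at both points. Those terms cancel, which leaves (b). ∎

The next lemma is the key step. Once the observations outside $J$ are fixed, Lemma 2(b) nearly determines the scale of $\hat u_i$, $i\in J$, on the event that these observations all pull strongly. We can then average the likelihood ratio around that scale.

**Lemma 3.** *Let $R=\sum_iW_i\mathbf 1\{W_i>\Lambda\}$. Then $\mathbb E[e^{R/2}\mathbf 1_\Omega]\le e^d$.*

*Proof.* Fix a nonempty $J\subseteq[n]$ and signs $\sigma\in\{-1,1\}^J$. Put $W=\sum_{i\in J}W_i$ and

$$E_{J,\sigma}=\Omega\cap\{W_i>\Lambda\text{ and }\operatorname{sgn}\hat u_i=\sigma_i\text{ for all }i\in J\}.$$

Fix the observations outside $J$, and suppose the corresponding section of $E_{J,\sigma}$ is nonempty. Choose a sample $y'$ in this section whose value $W'$ is within $1$ of the infimum of $W$ over the section. For every $y$ in the section, the ratios $r_i=\hat u_i'/\hat u_i$ are positive, and Lemma 2(b) gives

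$$\sum_{i\in J}\Big(r_i+\frac1{r_i}\Big)\le\frac{W+W'}{\Lambda}\le\frac{2W+1}{\Lambda}\le\frac W8. \tag{9}$$

With $y'$ held fixed, define for $i\in J$

$$Z_i=\int_0^\infty\frac{e^{\ell_i(t\hat u_i')}}{(1+t)^2}\,dt.$$

Here $\ell_i$ is computed from $y_i$. Thus the $Z_i$ are independent, and $\mathbb EZ_i\le1$ by Tonelli's theorem. On the section, substitute $s=tr_i$ and use Lemma 2(a):

$$Z_i\ge\int_0^1\frac{r_ie^{sW_i}}{(r_i+s)^2}\,ds\ge\frac1{2+r_i+1/r_i}\cdot\frac{e^{W_i}-1}{W_i}.$$

We have $2+x\le e^x$ for $x\ge2$, and $(e^w-1)/w\ge e^{7w/8}$ for $w\ge32$. Together with (9), these give

$$\prod_{i\in J}Z_i\ge e^{3W/4}\ge e^{W/2}e^{|J|\Lambda/4}.$$

The integral of $e^{W/2}$ over the section is therefore at most $e^{-|J|\Lambda/4}$. This holds for every section, so $y'$ need not be chosen measurably, and Fubini's theorem gives

$$\mathbb E\big[e^{W/2}\mathbf 1_{E_{J,\sigma}}\big]\le e^{-|J|\Lambda/4}.$$

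Now sum over the possible values $J$ of the set $\{i:W_i>\Lambda\}$, including the empty set, and over the signs:

$$\mathbb E[e^{R/2}\mathbf 1_\Omega]\le(1+2e^{-\Lambda/4})^n\le\exp(2e^{-8}d)\le e^d.\qquad∎$$

To control the clipped likelihood we need a weighted count of cells.

**Lemma 4.** *Let $k_1,\dots,k_n:\mathbb R\to\mathbb Z\cup\{\pm\infty\}$ be nondecreasing. Let $\mathcal K$ be the set of vectors in $\mathbb Z^n$ of the form $(k_i(u_i))_{i\in[n]}$, with $u$ in the column span of $X$. Then, for $0<s\le1$,*

$$\sum_{k\in\mathcal K}e^{-s\|k\|_1}\le\Big(\frac{2eN}{s}\Big)^d.$$

*Proof.* Encode $k\in\mathcal K$ by the set

$$S_k=\{(i,j)\in[n]\times\mathbb Z:0<j\le k_i\ \text{ or }\ k_i\le j<0\}.$$

Fix $L\ge0$ and consider the finite family $\{S_k:k\in\mathcal K,\ \|k\|_1\le L\}$. By Pajor's lemma (Pajor, 1985), a finite family of sets shatters at least as many sets as it has members.

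A shattered set contains at most one pair $(i,j)$ for each $i$, since the membership conditions for two such pairs are either nested or mutually exclusive. It is contained in some $S_k$ of the family, so its pairs satisfy $\sum|j|\le L$.

A shattered set also has at most $d$ pairs. Otherwise there is a nonzero vector $a$, supported on its indices $i$, that is orthogonal to the column span. Two complementary membership patterns then give $u,u'$ in the span with $k_i(u_i)>k_i(u_i')$ where $a_i>0$, and $k_i(u_i)<k_i(u_i')$ where $a_i<0$. Monotonicity yields $\langle a,u-u'\rangle>0$, a contradiction.

So, for every $L$, the number of $k\in\mathcal K$ with $\|k\|_1\le L$ is at most the number of integer vectors with at most $d$ nonzero entries and $\ell_1$ norm at most $L$. Integrating against $se^{-sL}\,dL$ gives

$$\sum_{k\in\mathcal K}e^{-s\|k\|_1}\le\sum_{j=0}^d\binom nj\Big(\frac2{e^s-1}\Big)^j\le\Big(\frac2s\Big)^d(eN)^d.\qquad∎$$

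Define the clipped square-root likelihood ratio and the affinity by

$$\phi_i(u)=\min\{e^{\ell_i(u)/2},A\},\qquad\rho_i(u)=\mathbb Ee^{\ell_i(u)/2}\le1.$$

By independence, $e^{-\mathcal B(\hat\theta,\theta^*)}=\prod_i\rho_i(\hat u_i)$.

**Lemma 5.** *There is a random variable $Y\ge0$ with $\mathbb EY\le(e^{24}N^6)^d$ such that, almost surely on $\Omega$,*

$$e^{\mathcal B(\hat\theta,\theta^*)/2}\prod_i\phi_i(\hat u_i)\le Y.$$

*Proof.* *Monotone envelope:* Fix $i$ and drop it from the notation. For $u\ne0$, let

$$M(u)=\sup_{s\ge1}\phi(su),\qquad V(u)=2M(u)-\phi(u).$$

By concavity of $\ell$, the suprema of $\phi$ over intervals used in this proof can be taken over fixed countable sets, so they are measurable. We claim that, for $u'=su$ with $s\ge1$,

$$|\phi(u)-\phi(u')|\le V(u)-V(u'),\qquad\phi(u)\le V(u)\le2A\min\{1,\phi(u)\}. \tag{10}$$

The function $\phi$ is quasi-concave. If $M(u')>\phi(u')$, then $\phi\le\phi(u')$ between $u$ and $u'$. Hence $M(u)=M(u')$, and the first claim holds with equality. If $M(u')=\phi(u')$, then

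$$V(u)-V(u')=\big(M(u)-\phi(u)\big)+\big(M(u)-\phi(u')\big).$$

Both summands are nonnegative, so their sum is at least the absolute value of their difference. This proves the first claim.

The bounds $\phi\le V\le2A$ are immediate. If $\phi(u)<1=\phi(0)$, quasi-concavity gives $M(u)=\phi(u)$, so $V(u)=\phi(u)$. This proves the second claim.

*Creating cells:* By (10), $v(u)=\mathbb EV(u)$ lies in $[0,2A]$ and is nonincreasing in $|u|$ on each side of zero. Put $h=1/(4AN)$, $k(0)=0$, and

$$k(u)=\operatorname{sgn}(u)\Big(1+\Big\lfloor\frac1h\log\frac{2A}{v(u)}\Big\rfloor\Big)\qquad(u\ne0).$$

This function is deterministic and nondecreasing, and it is infinite exactly where $v=0$. Since $V$ is monotone on each side of zero, almost surely $V$ vanishes on all of $\{v=0\}$, and so $\ell=-\infty$ there. Thus every $k_i(\hat u_i)$ is finite almost surely on $\Omega$.

For an integer $j$ whose cell $D=\{u:k(u)=j\}$ is nonempty, let

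$$\bar\phi_j=\sup_{u\in D}\phi(u),\qquad q_j=\inf_{u\in D}\mathbb E\phi(u).$$

We show that

$$0<q_j\le\min\{1,3Ae^{-h|j|}\},\qquad\mathbb E\bar\phi_j\le(1+1/N)\,q_j. \tag{11}$$

For $j=0$ we have $\bar\phi_0=q_0=1$. For $j\ne0$, the cell $D$ is an interval on one side of zero, and on it

$$2Ae^{-h|j|}<v\le2Ae^he^{-h|j|}.$$

Since $v/(2A)\le\mathbb E\phi\le\min\{1,v\}$ and $2e^h\le3$, the bounds on $q_j$ follow.

By (10), $\bar\phi_j\le\phi(u)+\sup_DV-\inf_DV$ for every $u\in D$. Since $V$ is bounded and monotone on $D$,

$$\mathbb E\big[\sup_DV-\inf_DV\big]=\sup_Dv-\inf_Dv\le(e^h-1)\inf_Dv\le2h\cdot2Aq_j=\frac{q_j}{N}.$$

Taking expectations, and then the infimum over $u\in D$, proves (11).

*Summing over cells:* Restore the index $i$, take $\mathcal K$ from Lemma 4, and set

$$Y=\sum_{k\in\mathcal K}\prod_i\bar\phi_{i,k_i}\,q_{i,k_i}^{-1/2}.$$

On the cell indexed by $j$ we have $\rho_i\ge q_{i,j}$. So the term $k=(k_i(\hat u_i))_i$ alone gives the inequality in the lemma.

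Let $\gamma=1/(N\log(3A))$, which is at most $1/2$. By independence, (11) and Lemma 4,

$$\mathbb EY\le e^d\sum_{k\in\mathcal K}\prod_iq_{i,k_i}^{\gamma}\le e^d(3A)^{\gamma n}\sum_{k\in\mathcal K}e^{-\gamma h\|k\|_1}\le e^{2d}\big(8eAN^3\log(3A)\big)^d.$$

Since $A=e^{16}N^2$ and $\log(3A)\le18N$, this is at most $(144e^{19}N^6)^d\le(e^{24}N^6)^d$. ∎

*Proof of Theorem 2.* By Lemma 2(a), $\phi_i(\hat u_i)\ge e^{W_i/2}$ when $W_i\le\Lambda$, and $\phi_i(\hat u_i)\ge1$ otherwise. Therefore

$$1\le\prod_ie^{W_i/2}\le e^{R/2}\prod_i\phi_i(\hat u_i).$$

Lemma 5 now gives $e^{\mathcal B(\hat\theta,\theta^*)/2}\le e^{R/2}Y$. By Cauchy–Schwarz and Lemmas 3 and 5,

$$\mathbb E\big[e^{\mathcal B(\hat\theta,\theta^*)/4}\mathbf 1_\Omega\big]\le\big(e^d\cdot e^{24d}N^{6d}\big)^{1/2}.$$

This is (3), and (4) follows by Markov's inequality. Finally, Lemma 1 and Markov's inequality give

$$\Pr(\hat\theta\in\Theta_{\rm far})\le e^{25d/2}N^{3d}(2\sqrt\delta)^{1/4}\le(80N)^{3d}\delta^{1/8}.\qquad∎$$

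*Proof of Theorem 3.* Take $\pi(\theta)=\Sigma^{1/2}\theta$ with the Euclidean norm. The competitor gives a $(\sqrt{\psi(t)},e^{-t})$-accurate estimator of $\pi$. Apply Theorem 1 or (5) with the stated value of $t$. ∎

## Appendix C. Proof of the Lower Bound

*Proof of Theorem 4.* Let

$$m=\Big\lfloor\min\Big\{\Big(\frac\kappa{145}\Big)^{1/7},\frac n{2d}\Big\}\Big\rfloor.$$

The first $d$ observations have $x_i=e_i$ and $y_i\sim N(\theta_i,1)$. Thus $n\mathcal E(\theta)\ge\|\theta-\theta^*\|_2^2$. Any observation not specified below has $x_i=0$ and a standard normal response.

If $m<e^{6400}$, we add nothing further. Then $\min\{\kappa,n/d\}$ is bounded by an absolute constant and $n\mathcal E(\hat\theta)\sim\chi_d^2$. The Paley–Zygmund inequality gives $\Pr(\chi_d^2\ge d/2)\ge1/12$, which proves property 3. Property 1 is immediate, and property 2 follows as below. From now on assume $\lambda:=\sqrt{\log m}\ge80$.

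*The responses:* Fix $\zeta\in(0,1/2]$, to be chosen later. Given a linear predictor $u$, draw independently a bit $B$ with log-odds $u/\zeta-\log m$, a variable $\xi\sim N(0,1)$, and $U$ uniform on $[0,1]$. Report

$$y=\begin{cases}u+\xi,&B=0,\\ \lfloor u+\xi+U\rfloor,&B=1.\end{cases}$$

Take as reference measure Lebesgue measure off the integers plus counting measure on them. The density of $y$ is then $\Pr_u(B=b)\,\varphi_b(y-u)$, where $b=\mathbf 1\{y\in\mathbb Z\}$. Here $\varphi_0$ is the standard normal density, and $\varphi_1$ is its convolution with $(1-|x|)_+$.

Both satisfy $0\le-(\log\varphi_b)''\le1$. The lower bound holds because convolution preserves log-concavity. The upper bound holds because $e^{x^2/2}\varphi_b(x)$ is a Laplace transform, hence log-convex. In particular, Assumption 2 holds.

*The design:* Split $3\lfloor d/3\rfloor$ of the coordinates into blocks of three, and write one block as $\vartheta=(a,v)\in\mathbb R\times\mathbb R^2$. Let $\omega_1,\dots,\omega_m$ be equally spaced on the unit circle, and define the linear forms

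$$r_j(\vartheta)=m^3(\langle\omega_j,v\rangle-a),\qquad s_j(\vartheta)=r_j(\vartheta)+\lambda a.$$

For each block, include $2m$ responses of the above type, with linear predictors $\zeta s_j$ and $8\zeta r_j$. In total we use $d+2m\lfloor d/3\rfloor\le2md\le n$ observations.

*Strong convexity and smoothness:* The forms $s_j$ and $8r_j$ have norm at most $12m^3$. The Hessian of $\mathcal L$ is block diagonal, and for every sample

$$I\preceq\nabla^2\mathcal L\preceq\Big(1+\big(\tfrac14+\zeta^2\big)\cdot2m\cdot144m^6\Big)I\preceq145m^7I\preceq\kappa I.$$

The MLE therefore exists and is a stationary point. This proves property 1.

*Least squares:* Given $B$ and $\xi$, the rounding error has mean zero and lies in an interval of length one. Hence $\mathbb E[y]=u$, and Hoeffding's lemma shows that $y-u$ is sub-Gaussian with variance proxy $5/4$.

For a vector of independent centered variables with variance proxy $\sigma^2$, the squared norm of a rank-$d$ orthogonal projection exceeds $\sigma^2(d+2\sqrt{dt}+2t)$ with probability at most $e^{-t}$ (Hsu et al., 2012). For least squares, $n\mathcal E$ is such a squared norm. Since $\frac54(2d+3t)\le4(d+t)$, property 2 follows.

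*The MLE in one block:* Let $\theta^*=0$. The law of the data then does not depend on $\zeta$, and each bit equals one with probability $1/(m+1)$. Let $g\in\mathbb R^3$ collect the three Gaussian observations of the block. Consider the event that

- exactly one bit attached to the forms $s_j$ equals one, say the one with index $j_0$;
- all bits attached to the forms $8r_j$ equal zero;
- $\|g\|_2^2\le6$.

Its probability is at least $\frac12\big(\frac m{m+1}\big)^{2m}\ge\frac1{2e^2}>\frac1{16}$.

For the moment, omit the factors $\varphi_b$. On this event, the remaining log-likelihood of the block is, up to a constant,

$$F(\vartheta)=s_{j_0}-\sum_j\log\Big(1+\frac{e^{s_j}}m\Big)-\sum_j\log\Big(1+\frac{e^{8r_j}}m\Big)-\frac12\|\vartheta-g\|_2^2.$$

For every $\vartheta$,

$$F(\vartheta)\le\lambda a+r_{j_0}-(8r_{j_0}-\lambda^2)_+\le\lambda a+\frac{\lambda^2}8. \tag{12}$$

Now evaluate $F$ at $a=\lambda/2$, $v=a\omega_{j_0}$. There $r_{j_0}=0$ and $s_{j_0}=\lambda^2/2$. For $j\ne j_0$, the inequality $1-\cos(2\pi/m)\ge8/m^2$ gives $r_j\le-8ma$, so $s_j\le0$. The two sums in $F$ are therefore at most $2$ and $1$. Also, $\frac12\|\vartheta-g\|_2^2\le\lambda^2/4+\sqrt3\lambda+3$. Hence

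$$\max F\ge\frac{\lambda^2}4-\sqrt3\lambda-6.$$

By (12), the maximizer $\vartheta_0$ of $F$ has first coordinate at least $\lambda/8-\sqrt3-6/\lambda>\lambda/10$.

The omitted terms have the form $\log\varphi_b(y-\zeta l(\vartheta))$, where $l$ is a linear form that does not depend on $\zeta$. For each fixed sample, their total gradient at $\vartheta_0$ tends to zero as $\zeta\to0$. The full log-likelihood is $1$-strongly concave, so its maximizer tends to $\vartheta_0$. By Fatou's lemma, we can fix $\zeta$ small enough that the first coordinate of the block's MLE exceeds $\lambda/10$ with probability at least $1/16$.

*Combining the blocks:* The fraction of blocks in which this happens has mean at least $1/16$. It is therefore at least $1/32$ with probability at least $1/32$. In that case

$$n\mathcal E(\hat\theta)\ge\|\hat\theta\|_2^2\ge\frac{\lfloor d/3\rfloor\log m}{3200}.$$

By the choice of $m$, $\log m$ is at least an absolute constant times $\log(e\min\{\kappa,n/d\})$. This proves property 3. ∎

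## Appendix D. Proofs for Poisson and Pareto Regression

Write $|v|_p=(\frac1n\sum_i|v_i|^p)^{1/p}$, $\hat\mu_i=\langle\hat\theta,x_i\rangle$ and $u=\hat\mu-\mu$. Then $\mathcal E(\hat\theta)=|u|_2^2$. Hölder's inequality gives

$$|u|_2^2\le|u|_1^{2/3}|u|_4^{4/3},\qquad|u|_2^2\le|u|_{1/2}^{2/7}|u|_4^{12/7}.$$

Combining these with (6),

$$|u|_2\le H^{1/2}|u|_1,\qquad|u|_2\le H^{3/2}|u|_{1/2}. \tag{13}$$

We work on the event (4).

*Proof of Corollary 1.* Let $D_i=\sqrt{\hat\mu_i}-\sqrt{\mu_i}$. For Poisson laws, $\mathcal B(\hat\theta,\theta^*)=\frac12\sum_iD_i^2$. Since $u_i=2\sqrt{\mu_i}D_i+D_i^2$, Cauchy–Schwarz gives

$$|u|_1\le2\sqrt{\frac{2\bar\mu\Delta}n}+\frac{2\Delta}n.$$

Apply the first inequality in (13) and $(x+y)^2\le2x^2+2y^2$. ∎

*Proof of Corollary 2.* Two Pareto laws with shape $b$ and scales $m\le m'$ have affinity $(m/m')^{b/2}$. Hence

$$\mathcal B(\hat\theta,\theta^*)=\frac b2\sum_i\Big|\log\frac{\hat\mu_i}{\mu_i}\Big|\ge\frac b2\sum_i\frac{|u_i|}{\mu_i+|u_i|}.$$

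Put $\tau=2\Delta/(bn)$. By Cauchy–Schwarz,

$$|u|_{1/2}\le\Big(\frac1n\sum_i\frac{|u_i|}{\mu_i+|u_i|}\Big)(\bar\mu+|u|_1)\le\tau(\bar\mu+|u|_2).$$

The sample size condition says that $H^{3/2}\tau\le1/2$. The second inequality in (13) then gives $|u|_2\le2H^{3/2}\tau\bar\mu$, and squaring proves the claim. ∎

## Appendix E. Further Discussion and Limitations

**Being more likely than the truth is not enough:** Take $n=d=2$, $X=I$ and $\theta^*=0$. Let $y_2\sim N(\theta_2,1)$, and let $y_1\in[m]$ follow the discrete hazard model

$$p(k\mid u)=h_k(u)\prod_{j<k}\big(1-h_j(u)\big),\qquad h_k(u)=\frac1{1+(m-k)e^{-M^ku}},$$

with $u=\theta_1$. Every factor is log-concave in $u$, so Assumption 2 holds.

At $u=0$ the law of $y_1$ is uniform. At $u=M^{1/2-k}$, the ratio $p(k\mid u)/p(k\mid0)$ tends to $m-k+1$ as $M\to\infty$. So for large $M$, with probability at least $1/2$, some $\theta_1$ has likelihood ratio at least $m/2$.

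Suppose also that $|y_2|\le1$ and that $m$ is large. Then $(\theta_1,\sqrt{\log m})$ is more likely than $\theta^*$, and its Bhattacharyya distance from $\theta^*$ is at least $(\log m)/8$. This happens with probability at least $1/3$, and $m$ can be arbitrarily large. Theorem 2 nevertheless bounds the distance of the MLE independently of $m$ and $M$.

**Concavity in $\theta$ is not enough:** Take $d=3$ in Theorem 4, treat the entire sample as one observation, and add two uninformative observations. Each of the three log-densities is concave in $\theta$. The squared Euclidean error of the MLE is at least of order $\log m$ with constant probability, while that of least squares has tails that do not depend on $m$. So Theorem 2 fails without the dependence on a single linear predictor per observation.

**Limitations:** Our results assume a well-specified model and an exact maximizer. The covering theorem of Awasthi et al. (2021) can still apply to families that satisfy neither of our assumptions. We have not optimized the numerical constants or the exponent $1/8$ in (5). Theorem 4 is a worst-case statement for $d\ge3$. It does not settle $d=2$, and it does not show that the logarithm is needed in the Poisson or Pareto examples.
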